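\documentclass{llncs}
\usepackage{amsmath, amssymb, mathtools}
\usepackage{hyperref}

\spnewtheorem*{ex}{Example}{\it}{\rm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\horzdist}{\mathcal{H}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{Undecidable and PSPACE-Hard Nearest-Neighbor Problems for Systems with Nonholonomic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor structures for nonholonomic motion planning are analyzed as if two sub-Riemannian distances could be compared in constant time.
This paper studies the worst-case cost of that comparison for driftless systems with polynomial vector fields and no obstacles.
We construct a fixed equiregular system of step three and a fixed database of two points for which no algorithm finds an exact nearest neighbor of every rational query.
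We also show that finding a $(1+2^{-n})$-approximate nearest neighbor of an $n$-bit query among two fixed points is PSPACE-hard, both for a fixed equiregular system of step three and for a fixed Carnot group of step five.
Conversely, on small boxes, or on any box if the metric is complete, approximate search takes polynomial space for every bracket-generating polynomial system, and polynomial time when the step is at most two.
\end{abstract}

\section{Introduction}

A sampling-based planner connects each new configuration to the closest ones already in its graph \cite{KF}, and finding them can be its main expense \cite{KSH}.
For a driftless nonholonomic system, closeness is measured by a sub-Riemannian distance \cite{SJP}.
Varricchio, Paden, Yershov and Frazzoli \cite{VPYF} analyzed $k$-d trees under such distances and adapted the trees to the shape of small reachable sets; see also \cite{VF}.
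Structures for general metrics, such as navigating nets and cover trees \cite{KL,BKL}, are another option.

These methods call the distance as a subroutine, and their analyses charge one unit per call.
This is justified for the Reeds-Shepp vehicle, but most systems have no distance formula.
For that reason, \cite{VPYF} closes by asking for approximate search algorithms that carry guarantees and avoid explicit distance computations.
There is room for hope, because a search only needs to know which point is closer, which could be much easier than measuring how far it is.

The classical hardness results in motion planning do not address this question.
They encode a computation in obstacles or mechanisms that are part of the input \cite{Reif,CR,RW}.
Likewise, the group is part of the input in the recent proof that word length in three-step nilpotent permutation groups is PSPACE-complete \cite{LT}.
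Undecidability results for polynomial differential equations concern unbounded time horizons \cite{GBC,SLL}, and PSPACE-hardness on a bounded horizon has been obtained with specially constructed non-analytic vector fields \cite{Kawamura}.
A nearest-neighbor query offers none of these resources.
The system is fixed, space is free of obstacles, and all relevant paths have bounded length.

In this work we show that nonholonomy alone is enough to make the search hard, and we locate the order of Lie brackets at which approximate search becomes so.
We consider bracket-generating polynomial systems on bounded \emph{workspaces}, defined in Section~\ref{sec:systems}.
The contributions are the following.
(i) Exact search is undecidable for a fixed equiregular system of step three and a fixed database of two points, however ties are broken (Theorem~\ref{thm:exact}).
(ii) Search within a factor $1+2^{-n}$ is PSPACE-hard for two fixed points, in a fixed equiregular system of step three and in a fixed Carnot group of step five (Theorem~\ref{thm:hard}).
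(iii) The approximate problem can always be solved in polynomial space, and in polynomial time if the step is at most two (Theorems~\ref{thm:space} and~\ref{thm:two}).
The lower bounds apply to every algorithm, whether or not it evaluates distances.
They concern worst-case queries and purpose-built systems of large, fixed dimension.
To our knowledge, they are the first computational lower bounds for the distance of a fixed polynomial system.

Both lower bounds use a coordinate that integrates the square of a constraint.
This device comes from the abnormal minimizers of Montgomery \cite{Montgomery} and of Liu and Sussmann \cite{LS}.
Chitour et al.\ \cite{Chitour} used it to produce a non-smooth minimizer, and further examples followed in \cite{RSS} and in \cite{CLN}, where the constraint encodes a differential relation.
Hakavuori \cite{Hakavuori} lifted trajectories of polynomial differential equations to abnormal curves, which need not be minimizing.
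The new ingredient in (i) is that an entire bounded trajectory of infinite duration can be compressed into one short \emph{minimizing} path.
The new ingredient in (ii) is a way to prescribe the endpoint of a nearly shortest path that performs a computation, without knowing the computation in advance.

Section~\ref{sec:systems} reviews the geometry and states the search problems.
Section~\ref{sec:algorithms} gives the algorithms.
Sections~\ref{sec:approx} and~\ref{sec:exact}, which are independent of each other, prove the lower bounds for approximate and exact search.

\section{Polynomial Nonholonomic Systems}\label{sec:systems}

\subsection{Distances and Lie Brackets}

A \emph{polynomial system} on $\real^k$ is a differential constraint
\begin{equation}\label{eq:system}
\dot x=\sum_{i=1}^h u_iX_i(x),
\end{equation}
where the vector fields $X_i$ are polynomial with rational coefficients.
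Let $\horzdist^j_x$ be the span at $x$ of their iterated Lie brackets of length at most $j$.
We always assume that the system is \emph{bracket-generating}, i.e., for every $x$ some $\horzdist^j_x$ equals $\real^k$.
The \emph{step} is the least $j$ that works for all $x$.
The system is \emph{equiregular} if each $\dim\horzdist^j_x$ is independent of $x$.
It is a \emph{Carnot group} if the $X_i$ are left-invariant for a group law and are homogeneous of degree one under dilations that are automorphisms.

Solutions of \eqref{eq:system} are called \emph{horizontal curves}.
The length of such a curve is $\int|u|$, with $|\cdot|$ the Euclidean norm, and $d(x,y)$ is the infimum of the lengths of horizontal curves from $x$ to $y$.
We use the following standard facts \cite{Jean}.
On every compact set there are $c,C>0$ and $j$ such that
\begin{equation}\label{eq:holder}
c\,|x-y|\le d(x,y)\le C\,|x-y|^{1/j}.
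\end{equation}
The product of two systems, driven by independent controls, has distance
\begin{equation}\label{eq:product}
d\big((x_1,x_2),(y_1,y_2)\big)^2=d_1(x_1,y_1)^2+d_2(x_2,y_2)^2.
\end{equation}

A \emph{workspace} is a closed box $\Omega$ with rational corners and nonempty interior such that
$\mathcal K\coloneqq\{x: d(x,\Omega)\le 2\diam_d\Omega\}$
is bounded.
This only excludes short paths that escape to infinity.
Every sufficiently small box around a given point is a workspace, and every box is one if all metric balls are bounded.
Paths are \emph{not} confined to $\Omega$.
Any two points of a workspace are joined by a shortest path.

\begin{ex}[A clock and a penalty]
Take $\dot t$ and $\dot v$ as controls.
The constraint $\dot y=v\dot t$ defines the nonholonomic integrator, which has step two.
Adding $\dot z=v^2\dot t$ gives a system of step three.
Think of $t$ as a clock.
If the clock only runs forward, a path with no net change in $z$ must keep $v=0$.
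It can leave that set only by running the clock backward at some moment, which costs length.
Our constructions replace $v^2$ by more elaborate sums of squares.
\end{ex}

\subsection{The Search Problems}

The system and the workspace are fixed, and costs refer to Turing machines.

\vspace{2mm}\noindent{\bf Exact search.}
Given a database $X\subset\Omega$ of $N$ rational points and a rational query $q\in\Omega$, return any $x\in X$ that minimizes $d(q,x)$.

\vspace{2mm}\noindent{\bf Approximate search.}
Given $n$ in unary, and a database $X$ of $N$ points and a query $q$ in $\Omega\cap2^{-n}\integer^k$, return any $x\in X$ with $d(q,x)\le(1+2^{-n})\,d(q,X)$.

\vspace{2mm}
In the sequel, $C$ denotes constants that depend only on the system and the workspace and may change from line to line.

\section{Query Algorithms}\label{sec:algorithms}

By \eqref{eq:holder}, either $q\in X$ or $d(q,X)\ge c2^{-n}$.
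Approximate search therefore reduces to computing $N$ distances with absolute error $2^{-2n-C}$.
After renaming $n$, it suffices to compute one distance $d(x,y)$ with error $2^{-n}$.
Fix a rational $\rho$ with $\diam_d\Omega<\rho<2\diam_d\Omega$.
Horizontal curves of length at most $\rho$ that start in $\Omega$ stay in $\mathcal K$.

\subsection{Systems of Any Step}

The first bound is a routine discretization, which we include because Section~\ref{sec:approx} matches it.

\begin{theorem}\label{thm:space}
For every polynomial system and workspace, approximate search can be solved in polynomial space. It can also be solved in time $N2^{O(n)}$.
\end{theorem}

\begin{proof}
Let $\delta=2^{-Cn}$ with $C$ a large integer.
Form a directed graph on the points of $\delta^2\integer^k$ in a fixed box containing the unit neighborhood of $\mathcal K$.
For each $u\in\delta\integer^h$ with $|u|\le1$, join $x'$ to the rounding of $x'+\delta\sum u_iX_i(x')$.
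Each edge has local error $O(\delta^2)$.
Hence Gronwall's inequality gives an integer $C_1$ with two properties, valid for $j\delta\le\rho$.
A walk of $j$ edges from $x$ ends within $C_1\delta$ of the endpoint of a horizontal curve from $x$ of length at most $j\delta$.
Conversely, every such curve ends within $C_1\delta$ of the end of such a walk: average its control over intervals of length $\delta$ and round toward zero.

Let $j$ be the least number of edges in a walk from $x$ that ends within $C_1\delta$ of $y$.
Then $j\delta\le d(x,y)+\delta$, and by \eqref{eq:holder}, $d(x,y)\le j\delta+2^{-n}$.
The graph has $2^{O(n)}$ vertices, so $j$ is found by breadth-first search in time $2^{O(n)}$, or by Savitch's algorithm \cite{Savitch} in polynomial space. \qed
\end{proof}

\subsection{Systems of Step Two}

We use a theorem of Agrachev and Lee \cite[Proposition 5.2 and Theorem 5.5]{AL}: \emph{if the fields in \eqref{eq:system} are smooth and bounded and $\horzdist^2_x=\real^k$ for all $x$, then $d^2$ is locally Lipschitz on $\real^k\times\real^k$.}

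\begin{theorem}\label{thm:two}
For every polynomial system of step at most two and every workspace, approximate search can be solved in time $Nn^{O(1)}$.
\end{theorem}

\begin{proof}
Multiply the fields by a positive smooth function that equals one near $\mathcal K$ and makes them bounded.
This changes neither the step nor the curves of length at most $\rho$ from $\Omega$.
So there is $\Lambda$ such that
\begin{equation}\label{eq:lip}
d(x,y)^2-d(x,y')^2\le\Lambda|y-y'|\quad\text{whenever } x,y\in\Omega,\ d(x,y')\le\rho .
\end{equation}

Let $\mathrm{End}(u)$ be the point reached from $x$ with a control $u\in L^2([0,1],\real^h)$.
For $K>0$, minimize
\[
F(u)=\|u\|^2+K|\mathrm{End}(u)-y|^2\qquad\text{over }\|u\|\le\rho .
\]
A minimizer $u$ exists because $\mathrm{End}$ is weakly continuous, and $F(u)\le d(x,y)^2<\rho^2$.
Put $y'=\mathrm{End}(u)$.
Since $\|u\|\ge d(x,y')$, inequality \eqref{eq:lip} gives $K|y-y'|^2\le\Lambda|y-y'|$.
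Hence
\begin{equation}\label{eq:penalty}
K|y-y'|\le\Lambda,\qquad d(x,y)^2-\Lambda^2/K\le\min F\le d(x,y)^2 .
\end{equation}
The control $u$ is an interior critical point of $F$.
Its trajectory is therefore the projection of a solution of Hamilton's equations for $\mathbf h(x,p)=\frac12\sum\langle p,X_i(x)\rangle^2$, with final covector $K(y-y')$ and with $\|u\|^2=2\mathbf h$.
The covector solves a linear equation with bounded coefficients.
By \eqref{eq:penalty}, its initial value $p$ satisfies $|p|\le\Lambda'$ for an integer $\Lambda'$ independent of $x$, $y$ and $K$.
Writing $\mathrm{Exp}(x,p)$ for the state at time one, we obtain
\begin{equation}\label{eq:finite}
\min F=\min\big\{2\mathbf h(x,p)+K|\mathrm{Exp}(x,p)-y|^2:\ |p|\le\Lambda',\ 2\mathbf h(x,p)\le\rho^2\big\}.
\end{equation}

All Hamiltonian trajectories in \eqref{eq:finite} stay in a fixed compact set.
Let $\mathbf X$ be the Hamiltonian vector field.
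By Cauchy's estimates, for a large fixed integer $J$ the series $\sum_j J^{-j}\mathbf X^j(\mathrm{id})/j!$ converges geometrically to the time-$1/J$ flow, uniformly near that set.
Truncate it after $O(n)$ terms and compose the result $J$ times.
This yields, in polynomial time, a rational polynomial map of degree $n^{O(1)}$ that approximates $\mathrm{Exp}$ within $2^{-4n-C}$.

Take $K=2^{2n+O(1)}$ and substitute this map in \eqref{eq:finite}.
The existential theory of the reals in a fixed number of variables is decidable in time polynomial in the degree and the bit size \cite{Renegar}.
Bisection thus gives $d(x,y)^2$ within $2^{-2n-2}$, and $d(x,y)$ within $2^{-n}$. \qed
\end{proof}

\section{Complexity of Approximate Search}\label{sec:approx}

In this section we show that one more level of brackets makes Theorem~\ref{thm:space} optimal.
Fix a language $\mathcal L$ decidable in deterministic linear space, and identify its inputs with integers $w\ge2$ written in binary.

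\subsection{Counters as Areas}

By the standard simulation of tapes by counters \cite{FMR}, $\mathcal L$ is decided by a deterministic machine with $\kappa$ counters in $w^{O(1)}$ steps.
An instruction either increments a counter, or tests a counter and decrements it if it is nonzero.
The machine starts in a state $p_{in}$ with counters $(w,0,\dots,0)$.
It accepts by reaching a terminal state $p_0$ with all counters zero.
We may assume that each counter is changed by some instruction.

Replace every transition by a path of four edges, the first of which carries the change of the counters.
On the zero branch of a test of counter $j$, \emph{mark} the first new vertex with $j$.
The result is a simple triangle-free graph $\Gamma$ with labels $\Delta(p,p')=-\Delta(p',p)\in\integer^\kappa$.
The labels vanish on edges at $p_0$ and at marked vertices.

A configuration $(p,c)$ with $c\in\integer^\kappa$ is \emph{legal} if $c\ge0$, and $c_j=0$ when $p$ is marked with $j$.
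For each edge $pp'$, legal configurations $(p,c)$ and $(p',c+\Delta(p,p'))$ are \emph{adjacent}.
In the direction in which the machine runs, a legal configuration has at most one legal successor, and $(p_0,0)$ has none.
The set of configurations that lead to $(p_0,0)$ is therefore closed under adjacency (cf.\ \cite{LP}).
So $w\in\mathcal L$ if and only if $(p_0,0)$ and the initial configuration are connected by legal configurations.

Introduce variables $\lambda_p,\xi_p$ for each vertex and $\chi_j,\theta_j$ for each counter.
Let $e_p$ denote the coordinate vectors, and set $y=(\lambda-e_{p_0},\,\xi-e_{p_0},\,\chi)$.
The system $G_0$ has state $(y,\theta)$, control $\dot y$, and constraint
\[
\dot\theta=\omega(\lambda,\dot\lambda)\coloneqq\sum_{(p,p')}\Delta(p,p')\,\lambda_p\dot\lambda_{p'},
\]
where the sum is over ordered pairs of neighbors.
The bilinear map $\omega$ is antisymmetric, does not involve $\lambda_{p_0}$, and has linearly independent components.
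Thus $G_0$ is a Carnot group of step two, in which $y$ has weight one and $\theta$ has weight two.
Let $P$ be the vector of the polynomials
\begin{gather*}
\lambda_p-\xi_p^2,\qquad \textstyle\sum_p\lambda_p-1,\qquad \xi_p\xi_{p'}\ \ (p\ne p'\text{ not neighbors}),\\
\theta_j-\chi_j^2,\qquad \lambda_p\chi_j\ \ (p\text{ marked with }j),
\end{gather*}
and put $V=|P|^2$.
Since $P$ vanishes at the origin, every monomial of $V(y,\theta)$ has weight between two and four.

A legal configuration $(p,c)$ is represented by the point $\lambda=\xi=e_p$, $\theta=c$, $\chi=\sqrt c$, with square roots taken componentwise.
The origin represents $(p_0,0)$.
Let $g_w$ represent the initial configuration.
Adjacent configurations are joined by the arc
\[
\lambda=(1-a)e_p+ae_{p'},\quad \theta=c+a\Delta(p,p'),\quad \xi=\sqrt\lambda,\quad\chi=\sqrt\theta,\qquad a\in[0,1].
\]
This arc is horizontal, has length at most $C$, and lies in $\{P=0\}$.
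Let $\mathcal C$ be the union of the points and arcs that represent the connected component of $(p_0,0)$.
This set does not depend on $w$.

\begin{lemma}\label{lem:shadow}
There is $\epsilon_0>0$, independent of $w$, such that if a horizontal curve of $G_0$ from the origin to $g_w$ satisfies $\int|P|\,|\dot y|\,ds\le\epsilon_0$, then $w\in\mathcal L$.
\end{lemma}

\begin{proof}
Realize $\Gamma$ with vertices $e_p$ and straight edges.
At any point of $G_0$, the vertices with $\xi_p^2>|P|$ are pairwise neighbors, so there are at most two of them.
The other vertices have $|\lambda_p|\le2|P|$.
Moreover, $\lambda_p\ge-|P|$ for all $p$ and $|\sum\lambda_p-1|\le|P|$.
It follows that the Euclidean distance satisfies $\dist(\lambda,\Gamma)\le C|P|$.
Differentiating its square along the curve gives $\dist(\lambda,\Gamma)^2\le C\epsilon_0$ throughout.

A finite polyhedron is a Lipschitz retract of a neighborhood.
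For small $\epsilon_0$ we can thus retract $\lambda$ to a curve $\tilde\lambda$ in $\Gamma$, with $|\lambda-\tilde\lambda|\le C\dist(\lambda,\Gamma)$ and $|\dot{\tilde\lambda}|\le C|\dot\lambda|$.
Put $\tilde\theta=\int\omega(\tilde\lambda,\dot{\tilde\lambda})$.
Integrating the identity
\[
\omega(\lambda,\dot\lambda)-\omega(\tilde\lambda,\dot{\tilde\lambda})
=\omega(\lambda-\tilde\lambda,\dot\lambda+\dot{\tilde\lambda})+\tfrac{d}{ds}\,\omega(\tilde\lambda,\lambda-\tilde\lambda)
\]
shows that $|\theta-\tilde\theta|\le C\sqrt{\epsilon_0}$ throughout.

The successive vertices visited by $\tilde\lambda$, with immediate repetitions omitted, form a finite walk from $p_0$ to $p_{in}$.
On each edge $d\tilde\theta=\Delta(p,p')\,da$.
So at each visit $\tilde\theta$ is the sum $c\in\integer^\kappa$ of the labels passed so far, and at the end this sum is $(w,0,\dots,0)$.
It remains to check that each intermediate configuration $(p,c)$ is legal.

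At the visit, $(\lambda,\theta)$ is within $C\sqrt{\epsilon_0}$ of $(e_p,c)$.
Afterwards $\lambda$ travels a length at least one, since another vertex follows.
As $|\dot\theta|\le C|\dot\lambda|$, there is a constant $\ell_0>0$ such that $\lambda_p\ge\frac12$ and $|\theta-c|\le\frac12$ over the first $\ell_0$ of that length.
If $c_j<0$, then $|\theta_j-\chi_j^2|\ge\frac12$ there.
If $c_j>0$ and $p$ is marked with $j$, then either $\theta_j-\chi_j^2\ge\frac14$ or $|\lambda_p\chi_j|\ge\frac14$.
An illegal configuration would thus contribute at least $\ell_0/4$ to the integral, which is impossible for small $\epsilon_0$. \qed
\end{proof}

\subsection{Two Systems with a Clock}

Let $\mathcal M$ be the set of monomials in $(y,\theta)$ of weight at most four, let $\mathcal F$ be their span, and let $\mathcal M'$ consist of those of weight at least two.
Replacing some members of $\mathcal M'$ by their negatives, we have $V=\sum_{f\in\mathcal M'}c_ff$ with $c_f\ge0$.

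\vspace{2mm}\noindent{\bf The system $G$.}
Add to $G_0$ a coordinate $r$ and a coordinate $m_f$ for each $f\in\mathcal M$.
The coordinate $t\coloneqq m_1$ is the clock.
The controls are $\dot y,\dot t,\dot r$, and
\[
\dot m_f=f(y,\theta)\,\dot t .
\]
View $m$ as a linear functional on $\mathcal F$.
Then $\dot m=\delta_g\dot t$, where $\delta_g$ is evaluation at $g=(y,\theta)$.
The space $\mathcal F$ is invariant under translations of $G_0$, so the fields are left-invariant on $\real\times(\mathcal F^*\rtimes G_0)$.
Brackets with the clock field produce all iterated horizontal derivatives of $\delta_g$, and these span $\mathcal F^*$.
Hence $G$ is a Carnot group of step five, in which $m_f$ has weight $1+\wt f$.

\vspace{2mm}\noindent{\bf The system $G^+$.}
For each $f\in\mathcal M'$, add to $G$ coordinates $\eta_f,\zeta_f$ and the control $\dot\eta_f$, and use the equations
\[
\dot\zeta_f=\eta_f\dot t,\qquad \dot m_f=(f+\eta_f^2)\,\dot t .
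\]
Let $Y_i$ be the field controlled by $\dot y_i$.
The brackets of length two span the directions $\partial_{\theta_j}$, $\partial_{m_{y_i}}+\sum_{f\in\mathcal M'}(Y_if)\partial_{m_f}$ and $\partial_{\zeta_f}+2\eta_f\partial_{m_f}$.
These are everywhere independent modulo $\horzdist^1$.
One more bracket with $\partial_{\eta_f}$ gives $2\partial_{m_f}$.
Hence $G^+$ is equiregular of step three.

\vspace{2mm}
Horizontal curves of $G$ are horizontal curves of $G^+$ with $\eta=\zeta=0$.
Both systems are triangular, so their balls are bounded and $[-1,1]^k$ is a workspace.
In both, let $A$ be the point with $t=-1$ and $B$ the point with $r=-1$, all other coordinates being zero.

\begin{theorem}\label{thm:hard}
Consider either $G$ or $G^+$, with workspace $[-1,1]^k$ and database $\{A,B\}$.
From $w$ one can compute in polynomial time an instance $(n,q)$ of approximate search, with $n=O(\log w)$, whose only valid answer is $A$ if $w\in\mathcal L$ and $B$ otherwise.
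In particular, approximate search among two fixed points is PSPACE-hard for a fixed Carnot group of step five and for a fixed equiregular polynomial system of step three.
\end{theorem}

\begin{proof}
Let $H=w^K$, where $K$ is a large constant integer, and put
\[
T=H^{24},\qquad D=H^{15}.
\]
Rescale by multiplying $r,y,\eta$ by $T$, $\theta,\zeta$ by $T^2$, and $m_f$ by $T^{1+\wt f}$.
Lengths are multiplied by $T$.
The equations are unchanged, except that $\eta_f^2$ acquires the coefficient $T^{\wt f-2}\le T^2$.
We work in these units, in which $A$ has $t=-T$ and $B$ has $r=-T$.

\emph{The query.}
Choose, once and for all, points $g^1,\dots,g^J\in\mathcal C$ such that the $\delta_{g^i}$ form a basis of the span of $\{\delta_g:g\in\mathcal C\}$ in $\mathcal F^*$.
They can be taken with algebraic coordinates, since such points are dense in $\mathcal C$.
Define
\[
T'=T-JD,\qquad b=-\frac{2D}{T'}\sum_iy(g^i),\qquad
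\mu=D\sum_i\delta_{g^i}+T'\int_0^1\delta_{(ab,0)}\,da .
\]
Then $|b|\le CH^{-9}$, and since $V$ vanishes on $\mathcal C$,
\begin{equation}\label{eq:mu}
\mu(1)=T,\quad \mu(y_i)=0,\quad |\mu(f)|\le CD\ \ (f\in\mathcal M'),\quad \mu(V)\le CH^6 .
\end{equation}
The query $q$ has $(y,\theta)=g_w$, $t=0$, $m_f=\mu(f)$ for $f\ne1$, $r=H^{-13}$ and $\eta=\zeta=0$.

\emph{The distance to $B$.}
Let $q'$ be $q$ with $r$ set to zero.
In $G$, homogeneity and \eqref{eq:mu} give $d(0,q')\le C(w^{1/2}+D^{1/3})\le CH^5$.
The same bound follows in $G^+$.
The coordinate $r$ is a direct factor, so by \eqref{eq:product},
\begin{equation}\label{eq:B}
T+H^{-13}\le d(q,B)\le T+H^{-13}+CH^{-14}.
\end{equation}

\emph{The distance to $A$ when $w\in\mathcal L$.}
There is a horizontal curve in $\mathcal C$ from the origin to $g_w$ that visits every $g^i$ and whose length and coordinates are at most $R=w^{O(1)}$.
The exponent is independent of $K$.
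Traverse this curve at constant speed while the clock advances by $H^{14}$.
The length exceeds the clock time by at most $R^2H^{-14}$.
The change in $m$ is an integral of evaluations at points of $\mathcal C$, so it equals $\sum\nu_i\delta_{g^i}$ with $|\nu_i|\le CR^4H^{14}\le D$.
Now insert a stop at each $g^i$, during which only the clock advances, by $D-\nu_i\ge0$.
The stops add no excess length, and they make the total change in $m$ equal to $D\sum\delta_{g^i}$, whatever the computation was.

Before this motion, go from the origin to $(b,0)$ and back along a straight segment, at constant speed, in clock time $T'$.
This supplies the second term of $\mu$, with excess length at most $2|b|^2/T'$.
The resulting curve joins $A$ to $q'$.
Accounting for $r$ with \eqref{eq:product}, we get for large $K$
\begin{equation}\label{eq:yes}
d(q,A)\le T+\tfrac12H^{-13}.
\end{equation}

\emph{The distance to $A$ when $w\notin\mathcal L$.}
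Suppose a unit-speed curve from $A$ to $q$ has length $T+E$ with $E\le2H^{-13}$.
Then $\int(1-\dot t)\,ds=E$.
Since $|\dot y|^2\le1-\dot t^2\le2(1-\dot t)$, we have $\int|\dot y|^2\le2E$.
Thus $\int|\dot y|\le CH^{11/2}$, and consequently $|\theta|\le CH^{11}$ and $V\le CH^{22}$ along the curve.

In $G^+$, let $a=\max|\eta_f|$.
As $\eta_f$ starts at zero and is $1$-Lipschitz, $\int\eta_f^2\ge a^3/3$.
Therefore
\[
\int\eta_f^2\,\dot t\,ds\ge a^3/3-a^2E\ge-\tfrac43E^3 .
\]
The quantity $\sum c_fm_f$ changes by $\mu(V)$ along the curve, and $c_f\ge0$.
So in both systems $\int V\dot t\le\mu(V)+CT^2E^3$, which gives
\[
\int V\,ds\le\mu(V)+CT^2E^3+E\max V\le CH^9 .
\]
By the Cauchy--Schwarz inequality, $\int|P||\dot y|\le(CH^9\cdot2E)^{1/2}\le CH^{-2}\le\epsilon_0$.
This contradicts Lemma~\ref{lem:shadow}.
Hence
\begin{equation}\label{eq:no}
d(q,A)\ge T+2H^{-13}.
\end{equation}

\emph{Rounding.}
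In the original units, $q\in[-1,1]^k$ and both distances are at most $2$.
By \eqref{eq:B}--\eqref{eq:no}, they differ by at least $\frac12H^{-37}$, and $A$ is closer exactly when $w\in\mathcal L$.
Let $n$ be a large constant multiple of $\lceil\log H\rceil$.
By \eqref{eq:holder}, approximating $q$ on the $n$-bit grid preserves half of this gap, and the factor $1+2^{-n}$ cannot close the remainder.
The coordinates of $q$ are fixed rational expressions in $H$, $\sqrt w$ and fixed algebraic numbers, so the approximation takes polynomial time.

For the last assertion, let $\mathcal L$ be the set of true quantified Boolean formulas, which is PSPACE-complete and decidable in linear space. \qed
\end{proof}

\paragraph{Remark.}
Write $\varepsilon=2^{-n}$.
Theorem~\ref{thm:space} answers these queries in time $\varepsilon^{-O(1)}$.
Since $n$ is linear in the length of $w$, a bound $\varepsilon^{-o(1)}$ for all systems of step three would place every linear-space language in subexponential time.

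\section{Undecidability of Exact Search}\label{sec:exact}

A path of Section~\ref{sec:approx} performs a finite computation, and it obeys its constraints only approximately.
We now need a short path that performs an infinite computation and is exactly minimizing.
Number the Turing machines, run on the empty input, by $e=0,1,2,\dots$

\subsection{Halting as Blow-Up}

The next lemma is a variant of known results \cite{GBC}, and its proof uses Richardson's method \cite{Richardson}.
We give the details because we need rational data and uniform bounds.

\begin{lemma}\label{lem:ode}
There are a homogeneous quadratic map $Q:\real^\nu\to\real^\nu$ with rational coefficients and a computable sequence of rational points $x_e$ such that the maximal solution $x_e(\sigma)$ of $x'=Q(x)$, $x(0)=x_e$, has the following properties.
\begin{enumerate}
\item If machine $e$ does not halt, then $x_e(\sigma)$ exists and $\|x_e(\sigma)\|_\infty\le2$ for all $\sigma\ge-2$.
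\item If machine $e$ halts, then $x_e(\sigma)$ blows up at a finite positive time.
\end{enumerate}
Moreover, $\|x_e\|_\infty\le1$, the first components of $Q$ and $x_e$ vanish, and $Q$ is $1$-Lipschitz for $\|\cdot\|_\infty$ on $\{\|x\|_\infty\le3\}$.
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}, there is an integer polynomial $U$ such that $U(e,\cdot)$ has a zero in $\integer^l$ if and only if machine $e$ halts.
Let $\tilde U=\xi_0^{\deg U}U(e,\xi_1/\xi_0,\dots,\xi_l/\xi_0)$, and for $\xi\in\real^{l+2}$ put
\[
\Phi=\tilde U^2+\sum_{i=0}^l\sin^2\xi_i+\big((\xi_0-3)^2+\xi_{l+1}^2-1\big)^2 .
\]
If $e$ halts, $\Phi$ has a zero with $\xi_0=\pi$.
Suppose $e$ does not halt and $\Phi\le1/100$.
Then $\xi_0,\dots,\xi_l$ are within $2\sqrt\Phi$ of multiples of $\pi$, the first multiple being $\pi$ itself.
At those multiples $|\tilde U|\ge1$, so the mean value theorem gives $1\le C(1+e^2+|\xi|^2)^C\sqrt\Phi$.
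For a large integer $K$, the function
\[
\Psi=K(1+e^2+|\xi|^2)^K\Phi-1
\]
is therefore at least $1$ everywhere if $e$ does not halt, and negative on a nonempty open set if $e$ halts.
In both cases $\Psi\ge1$ at $\xi=0$.

Evaluate $\Psi$ along the curve
\[
\xi_i(\tau)=\frac{\sin(\tau^{i+2})}{\sin^2\tau+(1+\tau^2)^{-1}},\qquad \tau\ge0 .
\]
By Weyl's equidistribution theorem, $(\tau,\tau^2,\dots,\tau^{l+3})$ modulo $2\pi$ enters every nonempty open subset of the torus at arbitrarily large times.
So this curve is dense in $\real^{l+2}$.
Let $a(\tau)$ list $e$, $\tau$, the sines and cosines of $\tau,\dots,\tau^{l+3}$ and of the $\xi_i$, and the reciprocals of $1+\tau^2$ and of the denominator above.
Then $a(0)$ is rational, and both $a'$ and $\Psi$ are fixed rational polynomials in $a$.

Put $c_0=(1+|a|^2)^{-1}$ and $c=(c_0,\,c_0a,\,1/\Psi)$.
For a large integer $j$, $c_0^j\,dc/d\tau$ is a polynomial map $F(c)$.
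Thus $dc/d\sigma=F(c)$ in the time $\sigma=\int_0^\tau c_0^{-j}$, which is a homeomorphism of $[0,\infty)$.
If $e$ does not halt, $\|c\|_\infty\le1$ forever.
If $e$ halts, $c$ blows up at the first zero of $\Psi$.

Let $x$ consist of a zero followed by all monomials in $c$ of degree at most $\deg F$, including the constant $1$.
The derivative of each is a linear combination of products of two such monomials, which defines $Q$.
Finally, multiply $Q$ by a small positive rational number.
This only rescales time, and it secures the Lipschitz bound and the bound on $[-2,0]$. \qed
\end{proof}

\subsection{An Infinite Trajectory as a Shortest Path}

The system $S$ has state $(t,v,y,z)\in\real\times\real^\nu\times\real^\nu\times\real$, controls $\dot t,\dot v$, and constraints
\[
\dot y=v\,\dot t,\qquad\dot z=V\dot t ,
\]
where in this section
\[
V=|P|^2,\qquad P=(P_0,v_1),\qquad P_0=t^{16}v-15t^{15}y+Q(y).
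\]
The brackets of length two add the independent fields $\partial_{y_i}+(\partial_{v_i}V)\partial_z$, and $\partial^2_{v_1}V=2+2t^{32}>0$.
So $S$ is equiregular of step three.
Where $t>0$, the vector $x=t^{-15}y$ satisfies, along any horizontal curve,
\begin{equation}\label{eq:x}
\dot x=\big(-t^{-1}Q(x)+t^{-31}P_0\big)\dot t,\qquad v=t^{14}\big(15x-Q(x)\big)+t^{-16}P_0 .
\end{equation}

Let $t_0>0$ be a small rational number.
All constants below are independent of $e$ and $t_0$.
Define the rational point
\[
q_e=\big(t_0,\ t_0^{14}(15x_e-Q(x_e)),\ t_0^{15}x_e,\ 0\big).
\]
If $e$ does not halt, put for $0<t\le3t_0$
\[
x_*(t)=x_e\big(\log(t_0/t)\big),\qquad y_*=t^{15}x_*,\qquad v_*=y_*'=t^{14}\big(15x_*-Q(x_*)\big),
\]
and extend $y_*,v_*$ by zero to $t\le0$.
Then $v_*$ is $C^2$, with $|v_*'|\le C|t|^{13}$ and $|v_*''|\le C|t|^{12}$.
The \emph{reference curve} $(t,v_*,y_*,0)$, $0\le t\le t_0$, is horizontal, lies in $\{P=0\}$, and joins the origin to $q_e$.
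Its length is $L_e=\int_0^{t_0}(1+|v_*'|^2)^{1/2}dt$.

\begin{lemma}\label{lem:rigid}
There is $c>0$ such that, if $t_0$ is small and $e$ does not halt, every horizontal curve of $S$ from the origin to $q_e$ of length $L\le3t_0$ satisfies
\[
L\ge L_e+c\max|P| .
\]
\end{lemma}

\begin{proof}
Parametrize the curve by arc length $s\in[0,L]$.
Let $(\alpha,\beta)(t)$ be the unit vector in the direction $(1,v_*'(t))$, evaluated at $t(s)$, and define
\[
E=\int_0^L(1-\alpha\dot t-\beta\cdot\dot v)\,ds=\frac12\int_0^L|(\dot t,\dot v)-(\alpha,\beta)|^2ds\le6t_0 .
\]
Let $b$ be the measure of $\{s:\dot t\le\frac12\}$.
For small $t_0$ we have $|\beta|\le\frac14$, so $b\le4E$.
Also,
\begin{equation}\label{eq:clock}
t(s')-t(s)\ge\tfrac12(s'-s)-\tfrac32b\qquad\text{for }s\le s' .
\end{equation}

\emph{The violation of the constraint.}
This step follows \cite{LS}.
Let $M=\max|P|$.
Since $z$ vanishes at both ends, $0=\int V\dot t\ge\frac12\int V-\frac32bM^2$.
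Along the curve $P$ is $C$-Lipschitz and starts at zero, so $\int V\ge M^3/C$.
Together these give
\begin{equation}\label{eq:violation}
M\le CE,\qquad\int V\le CE^3,\qquad\int|P|\le CE^{3/2}.
\end{equation}

\emph{The length that can be saved.}
The function $W(s)=v(s)-v_*(t(s))$ vanishes at both ends.
Its derivative is $(\dot v-\beta)-v_*'(\dot t-\alpha)$, so $|W|\le CE^{1/2}$.
Integration by parts yields
\[
L-E=\int(\alpha+\beta\cdot v_*')\,\dot t\,ds+\int\beta\cdot\dot W\,ds=L_e-\int\beta'(t)\cdot W\,\dot t\,ds .
\]
Hence
\begin{equation}\label{eq:calib}
L\ge L_e+E-C\int_0^L|t|^{12}|W|\,ds .
\end{equation}
If $E=0$, then $W=0$ and $M=0$, and we are done.
Otherwise put $\tau=E^{1/24}$, so that $b\le\tau/3$ for small $t_0$.
Let $s_*$ be the last time at which $t\le\tau$.

By \eqref{eq:clock}, $s_*\le3\tau$, and so $|t|\le3\tau$ on $[0,s_*]$.
This interval contributes at most $C\tau^{13}E^{1/2}=CE^{25/24}$ to the integral in \eqref{eq:calib}.

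Suppose $s_*<L$.
On $[s_*,L]$ we have $t\ge\tau$.
Let $g=\|x-x_*(t)\|_\infty$, which vanishes at $s=L$.
As long as $g\le1$, equation \eqref{eq:x} and Lemma~\ref{lem:ode} give
\[
|\dot g|\le g\,|\dot t|/t+t^{-31}|P| .
\]
For $s_*\le s\le s'$, inequality \eqref{eq:clock} gives $t(s')\ge t(s)/2$, and
\[
\int_s^{s'}\frac{|\dot t|}{t}\le\log\frac{t(s')}{t(s)}+\frac{2b}{\tau}\le\log\frac1{t(s)}+1 .
\]
Gronwall's inequality, applied backward from $L$, and \eqref{eq:violation} now give
\[
g(s)\le C\,t(s)^{-32}E^{3/2}\le CE^{1/6}<1 .
\]
By continuity, the condition $g\le1$ never fails and the bound holds on all of $[s_*,L]$.
The second identity in \eqref{eq:x} then yields
\[
t^{12}|W|\le Ct^{26}g+t^{-4}|P|\le C\tau^{-6}E^{3/2}+\tau^{-4}|P| .
\]
So this interval contributes at most $CE^{5/4}$.

For small $t_0$, inequality \eqref{eq:calib} therefore gives $L\ge L_e+E/2$, and \eqref{eq:violation} finishes the proof. \qed
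\end{proof}

\subsection{Breaking a Symmetry}

The number $L_e$ is not known explicitly, so we arrange for it to cancel.
Add to $S$ a coordinate $r$ with generating field $\partial_r$, and multiply all generating fields by the positive polynomial
\[
\varphi=1+rV+r^2V^2 .
\]
The resulting system $\hat S$ is again equiregular of step three.
Its length functional is $\int|(\dot t,\dot v,\dot r)|/\varphi$.
Let $a^\pm$ be the points with $r=\pm t_0$ and all other coordinates zero, and let $\hat q_e$ be $q_e$ with $r=0$.

\begin{lemma}\label{lem:sign}
For all sufficiently small $t_0$ and all $e$, we have $d(\hat q_e,a^+)=d(\hat q_e,a^-)$ if machine $e$ does not halt, and $d(\hat q_e,a^+)<d(\hat q_e,a^-)$ if it halts.
\end{lemma}

\begin{proof}
On the set $v=y=0$ we have $V=0$.
Moving $t$ and $r$ within this set takes $a^\pm$ to a point at Euclidean distance $O(t_0^{14})$ from $\hat q_e$.
By \eqref{eq:holder} with $j=3$, $d(\hat q_e,a^\pm)\le2t_0$.
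So shortest paths from $\hat q_e$ to $a^\pm$ exist, and $|P|\le Ct_0$ and $0.9\le\varphi\le1.1$ along them.
Parametrize such a path on $[0,\ell]$ so that $|(\dot t,\dot v,\dot r)|=1$.
Then $\ell\le3t_0$.

Suppose $e$ does not halt, and put $\ell_e=(L_e^2+t_0^2)^{1/2}$.
The reference curve, with $r$ varying linearly in its arc length, shows that $d(\hat q_e,a^\pm)\le\ell_e$.
Let $L$ be the length of the projection of a shortest path to $S$, and let $M=\max|P|$.
Lemma~\ref{lem:rigid} and $L_e\ge t_0$ give
\[
\ell\ge(L^2+t_0^2)^{1/2}\ge\ell_e+cM/2 .
\]
Since $1/\varphi\ge2-\varphi\ge1-M^2$, the length of the path is at least $\ell_e+cM/2-M^2\ge\ell_e$.
Both distances therefore equal $\ell_e$.

Suppose $e$ halts, and take a shortest path from $\hat q_e$ to $a^-$.
We claim that $V$ does not vanish identically on it.
Assume otherwise, and let $s_1$ be the first time at which $t=0$.
On $[0,s_1)$, put $\sigma=\log(t_0/t)$.
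By \eqref{eq:x}, $\dot x=Q(x)\dot\sigma$, so $x(s)=x_e(\sigma(s))$ as long as $\sigma$ stays in the maximal interval of existence.
But $\sigma\to\infty$ as $s\to s_1$, so $\sigma$ reaches a finite endpoint of that interval before time $s_1$.
There $x$ would be unbounded, although it is continuous on $[0,s_1)$.
This proves the claim.

Next, $r$ does not enter the constraints, so it can be varied alone with fixed endpoints.
The Euler--Lagrange equation says that $\dot r/\varphi$ agrees almost everywhere with an absolutely continuous function whose derivative is $\partial_r(1/\varphi)=O(t_0^2)$.
The mean of $\dot r$ is $-t_0/\ell\le-\frac13$.
Hence $\dot r<0$ almost everywhere, and $r<0$ on $(0,\ell]$.

Replacing $r$ by $-r$ gives a horizontal curve from $\hat q_e$ to $a^+$ and increases $\varphi$ by $-2rV$.
This quantity is nonnegative, and it is positive on some interval.
The new curve is therefore strictly shorter. \qed
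\end{proof}

\begin{theorem}\label{thm:exact}
There are an equiregular polynomial system of step three, a workspace $\Omega$ and rational points $A,B\in\Omega$ such that no algorithm solves exact search for the database $\{A,B\}$ on all rational queries in $\Omega$.
More precisely, no decidable set of rational points of $\Omega$ contains all those strictly closer to $A$ and none of those strictly closer to $B$.
\end{theorem}

\begin{proof}
Take the product $\hat S\times\hat S$ and any workspace $\Omega$ with the origin in its interior.
Fix $t_0$ so small that Lemma~\ref{lem:sign} holds and all the points below lie in $\Omega$.
Let
\[
A=(a^+,a^-),\qquad B=(a^-,a^+).
\]
Given a machine $e$, compute machines $e_0$ and $e_1$ such that $e_i$ halts exactly when $e$ halts with output $i$.
Put $q=(\hat q_{e_0},\hat q_{e_1})$.
By \eqref{eq:product} and Lemma~\ref{lem:sign}, $q$ is strictly closer to $A$ if $e$ outputs $0$, and strictly closer to $B$ if $e$ outputs $1$.

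A decidable set as in the statement would thus give a total procedure that predicts the output of every machine that outputs $0$ or $1$.
By the recursion theorem, some machine runs this procedure on itself and outputs the opposite value, a contradiction.
An algorithm for exact search would decide such a set, namely the set of queries on which it returns $A$. \qed
\end{proof}

\paragraph{Remark.}
Each distance can be computed to any accuracy by Section~\ref{sec:algorithms}, so refining both of them finds the nearest neighbor whenever there is no tie.
Theorem~\ref{thm:exact} implies that no computable function of the bit length of $q$ bounds the precision this requires.

\section{Conclusion}

We have examined the operation that nonholonomic nearest-neighbor structures take for granted.
For polynomial systems on a workspace, $n$-bit accuracy costs polynomial time up to step two and polynomial space in general.
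At step three it can be PSPACE-hard, and exact search can be undecidable.
Two fixed data points suffice, so neither preprocessing nor a better splitting rule can help.
With regard to the question raised in \cite{VPYF}, a method that covers all polynomial systems must be approximate, and unless $\mathrm P=\mathrm{PSPACE}$, avoiding distance evaluations cannot make its cost polynomial in the number of bits.

Several questions remain open.
We do not know whether exact search is decidable in step two, nor the least step of a Carnot group in which approximate search is hard.
Our systems have many inputs and our queries are carefully placed.
It would be useful to determine whether hardness persists with two inputs, as in wheeled vehicles, or for queries drawn at random.

\end{document}
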